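\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{mathtools,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\Deg}{\operatorname{Deg}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\begin{frontmatter}
\title{Minimum Width for Deep, Narrow MLP up to One Neuron: A Mapping Degree Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The width that a deep Leaky-ReLU network needs in order to approximate a function uniformly is governed by an existence problem for diffeomorphisms.
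We prove that, at the price of one neuron, the diffeomorphism can be replaced by an arbitrary continuous map of degree one.
This holds for every continuous target with $n$ inputs and $m$ outputs, every accuracy, and every width $l\ge\max(n+2,m)$.
Up to one neuron, the minimum width is therefore determined by homotopy theory, and an example shows that the extra neuron cannot be dropped.
Since degrees can be added, the obstruction to a given width is a single integer.
We give an algorithm that computes it for any rational piecewise linear target, and so compresses any rational ReLU network to within one neuron of its optimal width, provided that this width is at least $\max(n+2,m+1)$.
We also show that, for $l\ge\max(n,m)+2$, a prime $p$ divides the obstruction only if $(p-1)(l-n-1)<n$.
The case $p=2$ corresponds to the Whitney bound $2n+1$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
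A class of neural networks has the \textit{universal approximation property} (UAP) if it approximates every continuous function uniformly on compact sets.
Multilayer perceptrons (MLPs) with one arbitrarily wide hidden layer have it \citep{cybenko,leshno}.
For \textit{deep, narrow MLPs}, the depth is free and the question is how much width is needed.

Let $n$ and $m$ be the input and output dimensions.
\citet{hanin} placed the minimum width for ReLU between $n+1$ and $n+m$.
\citet{johnson} and \citet{kidger} obtained similar bounds for other activations, and \citet{park} and \citet{kim} showed that $\max(n+1,m)$ is not always enough.

\citet{hwang} made the problem geometric.
Leaky-ReLU networks of width $l$ approximate a function exactly when it is approximable by the first $m$ coordinates of a diffeomorphism of $\R^l$.
From this he derived the upper bound $\max(2n+1,m)$, and the value $4$ for $n=m=2$.
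\citet{chu} recently showed that $n+m$ is optimal when $m\le n\in\{2,3,4,7,8\}$.
Table \ref{table} lists these results.

Hwang's reduction gives no means of deciding whether the diffeomorphism exists.
The lower bounds above come from particular obstructions, such as a pair of inputs that every narrow network must identify.
Pairs of points give a complete criterion in the metastable range $2l\ge 3n+3$ \citep[see][Theorem 2.4]{akhmetiev}.
However, if $m\le n/2$, every width in question lies below that range.

In this paper we give a criterion that needs no metastability assumption and is complete up to one neuron.
Consider the inverse $\Phi$ of the desired diffeomorphism.
It recovers the input from the last hidden state, and it satisfies
\begin{equation}\label{eq:idea}
\Phi(z)=x\quad\Longrightarrow\quad (z_1,\dots,z_m)\text{ is close to }f(x).
\end{equation}
We discard the invertibility of $\Phi$ and keep only \eqref{eq:idea} and the fact that $\Phi$ has degree one.
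Our main theorem says that any such $\Phi$ yields a network of width $l+1$.
Unlike diffeomorphisms, the maps satisfying \eqref{eq:idea} can be added like elements of a homotopy group, and this makes the criterion computable.

The closest earlier result is the embedding theorem of \citet{browder}.
It embeds a closed simply connected manifold in $\R^{l+1}$, given a suitable element in the $l$-th homotopy group of a Thom space.
The idea of paying one dimension to turn homotopy data into an embedding comes from there.
Here the embedding must stay pointwise close to a prescribed map, and we give a direct construction with small handles that achieves this.
Our algorithm adapts the use of group structures in computational homotopy theory \citep{brown,fv}.
Some such structure is essential, since the general extension problem for maps is undecidable \citep{cadek}.

Our contributions are the following.
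\begin{itemize}
\item For $l\ge\max(n+2,m)$, approximation at width $l$ implies that a degree-one map exists in dimension $l$, and this implies approximation at width $l+1$ with the same accuracy (Theorem \ref{thm:main}). The extra neuron is sometimes necessary (Proposition \ref{prop:sharp}).
\item The minimum width of a piecewise linear target is computable up to one neuron, if it is at least $\max(n+2,m+1)$ (Theorem \ref{thm:algorithm}).
\item The criterion splits into one condition for each prime $p$. For $l\ge\max(n,m)+2$, this condition holds automatically once $l\ge n+1+n/(p-1)$ (Theorem \ref{thm:primes}).
\item Homotopy groups of spheres give lower bounds (Theorem \ref{thm:spheres}). For example, the minimum width for the UAP is $n+m$ when $n=14,30,62,\dots$ and $m<n/2$.
\end{itemize}
We do not obtain a closed formula for the minimum width for all $(n,m)$.
The algorithm treats one target at a time, and we claim no bound on its running time.

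\begin{table}[t]
\caption{Minimum width for uniform approximation. Here $w(f)$ refers to a single target and $w(n,m)$ to the UAP. The number $e(f)$ is the least dimension in which degree-one maps exist.}\label{table}
\vspace{6pt}\centering\footnotesize
\begin{tabular}{|l|l|l|}
\hline
\textbf{Reference}&\textbf{Range}&\textbf{Result}\\\hline\hline
\citet{hanin}&all $n,m$ (ReLU)&$n+1\le w(n,m)\le n+m$\\\hline
\citet{hwang}&all $n,m$&$w(n,m)\le\max(2n+1,m)$\\
&$n=m=2$&$w(2,2)=4$\\\hline
\citet{chu}&$m\le n\in\{2,3,4,7,8\}$&$w(n,m)=n+m$\\\hline
\textbf{This paper}&every continuous $f$&$e(f)\le w(f)\le\max(e(f),n+2)+1$\\
&rational piecewise linear $f$&$\max(w(f),n+2,m+1)$ computable up to $1$\\
&$n=2^{j}-2\ge14$, $m<n/2$&$w(n,m)=n+m$\\\hline
\end{tabular}
\end{table}

\subsection{Organization}
Section \ref{sec:notation} fixes definitions and recalls the tools we use.
Subsection \ref{sub:problem} states the problem, and Subsection \ref{sub:main} proves the main theorem.
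Subsection \ref{sub:model} builds a finite model for the criterion, which yields the algorithm of Subsection \ref{sub:algorithm}.
Subsections \ref{sub:upper} and \ref{sub:lower} treat upper and lower bounds.
Section \ref{sec:conclusion} concludes.

\section{Notation and Definition}\label{sec:notation}
The following conventions hold throughout.
\begin{itemize}
\item $K\subset\R^n$ is a nonempty compact set, $f:K\to\R^m$ is continuous, and $|\cdot|$ is the Euclidean norm.
\item $l\ge\max(n,m)$ is an integer, $c=l-n$, and $k=l-m$.
\item $\R^n$ is identified with $\R^n\times\{0\}\subset\R^l$, and $\pr$ is the projection onto the first $m$ coordinates.
\item $S^l=\R^l\cup\{\infty\}$ has base point $\infty$, and $\Sigma$ denotes suspension.
\item Diffeomorphisms, immersions and embeddings are smooth.
\end{itemize}

\subsection{Deep, Narrow MLP}
An MLP with activation $\sigma$ is a composition $W_L\circ\sigma\circ\dots\circ\sigma\circ W_1$, where the $W_i$ are affine and $\sigma$ acts on each coordinate.
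It has width $l$ if all its layers, including the input and the output, have dimension at most $l$.
As in \citet{hwang}, the slope of Leaky-ReLU may vary from layer to layer.

\begin{definition}
$w_\sigma(f,\epsilon)$ is the least width of an MLP $F$ with $|F-f|<\epsilon$ on $K$.
We set $w_\sigma(f)=\sup_{\epsilon>0}w_\sigma(f,\epsilon)$, and $w_\sigma(n,m)$ is the supremum of $w_\sigma(f)$ over all $K$ and $f$.
For Leaky-ReLU we omit the subscript.
\end{definition}

Put $\alpha(\sigma)=0$ for Leaky-ReLU and $\alpha(\sigma)=1$ for ReLU.
Put $\alpha(\sigma)=2$ for any other continuous non-polynomial $\sigma$ that is $C^1$ near a point where $\sigma'\ne0$.
We consider only these activations.

\begin{lemma}[\citealp{hwang}, Sections 3.2 and 3.3]\label{lem:hwang}
Every diffeomorphism of $\R^l$ is a locally uniform limit of MLPs of width $l+\alpha(\sigma)$.
Conversely, if $\sigma$ is nondecreasing, every MLP of width $l$ is a locally uniform limit of maps $\pr\circ G|_{\R^n}$, where $G$ is a diffeomorphism of $\R^l$.
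\end{lemma}

\subsection{Admissible Maps}
\begin{definition}
A continuous map $\Phi:S^l\to S^l$ with $\Phi(\infty)=\infty$ is \textbf{$\epsilon$-admissible} for $f$ if
\begin{equation}
|\pr(z)-f(\Phi(z))|<\epsilon\quad\text{whenever }\Phi(z)\in K.
\end{equation}
The set of degrees of these maps is denoted by $\Deg_l(f,\epsilon)$.
We let $e(f,\epsilon)$ be the least $l$ for which this set contains $1$ or $-1$.
Taking suprema as before defines $e(f)$ and $e(n,m)$.
\end{definition}

Suspension preserves admissibility and degree, so $\Deg_l(f,\epsilon)\subset\Deg_{l+1}(f,\epsilon)$.

The set $\Phi^{-1}(K)$ is compact in $\R^l$.
Given a box containing it in its interior, we may \textit{normalize} $\Phi$ to equal $\infty$ outside the box.
To do so, precompose $\Phi$ with a degree-one map that fixes a slightly smaller box, preserves the complement of that box, and sends the complement of the given box to $\infty$.

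If $l>m$, two normalized maps can be placed side by side along the last coordinate, or reflected in it.
These operations preserve admissibility, and they add or negate degrees.
Hence there is an integer $D_l(f,\epsilon)\ge0$ such that
\begin{equation}
\Deg_l(f,\epsilon)=D_l(f,\epsilon)\,\Z\qquad(l>m).
\end{equation}

\subsection{Tools from Differential Topology}
We use transversality, general position, and the following two classical facts.

\begin{lemma}[\citealp{hirsch}; \citealp{em}, Chapters 7 and 8]\label{lem:hirsch}
Let $\beta:TV\to TV'$ be a bundle monomorphism covering a continuous map $g_0:V\to V'$, and suppose that $\beta=dg_0$ near a closed set $C$.
If $\dim V<\dim V'$, there is an immersion $g$, arbitrarily $C^0$-close to $g_0$ and equal to $g_0$ near $C$, such that $dg$ is homotopic to $\beta$ through monomorphisms.
If $\dim V=\dim V'$, such an immersion exists near the union of $C$ and any given polyhedron of positive codimension.
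In both cases the homotopy is stationary near $C$.
\end{lemma}

\begin{lemma}[Small Handles]\label{lem:handles}
Let $W$ be a compact Riemannian $(n+1)$-manifold with boundary $\partial_0W\sqcup\partial_1W$, let $0\le q\le n$, and let $\delta>0$.
There is a Morse function $h:W\to[-1,1]$ with $h^{-1}(-1)=\partial_0W$ and $h^{-1}(1)=\partial_1W$ that is negative at the critical points of index at most $q$ and positive at the others.
It has a gradient-like vector field all of whose trajectories have diameter less than $\delta$.
\end{lemma}

This is the Morse function of the handle decomposition given by a fine triangulation, with the handles attached in order of index; see \citet{milnor} for the terminology.
A trajectory crosses only thin collars and at most one handle of each index, which gives the bound on its diameter.

The \textit{lower core} is the union of $\partial_0W$ and the descending manifolds of the critical points with $h<0$.
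These manifolds have dimension at most $q$.
The \textit{upper core} is the union of $\partial_1W$ and the ascending manifolds of the critical points with $h>0$.
These have dimension at most $n-q$.
Both cores are compact.

We slow the vector field down so that it vanishes on $\partial W$.
The downward flow then carries any compact set disjoint from the upper core into any given neighborhood of the lower core.
The symmetric statement holds for the upward flow.

\section{Main Theorem}
\subsection{Problem Formulation}\label{sub:problem}
We want to determine $w(f,\epsilon)$, and with it $w(f)$ and $w(n,m)$.
By Lemma \ref{lem:hwang}, $w(f,\epsilon)\le l$ holds exactly when some diffeomorphism $G$ of $\R^l$ satisfies $|\pr\circ G-f|<\epsilon$ on $K$.
In that case $G^{-1}$ is $\epsilon$-admissible and has degree $\pm1$.
Thus
\begin{equation}\label{eq:easy}
e(f,\epsilon)\le w(f,\epsilon).
\end{equation}
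The problem is to bound the loss in this inequality.

\subsection{Degree-One Map to Diffeomorphism}\label{sub:main}
\begin{theorem}\label{thm:main}
Let $l\ge\max(n+2,m)$.
If $f$ has an $\epsilon$-admissible map $S^l\to S^l$ of degree $\pm1$, then $w(f,\epsilon)\le l+1$.
Consequently,
\begin{equation}\label{eq:main}
e(f,\epsilon)\le w(f,\epsilon)\le\max\big(e(f,\epsilon),\,n+2\big)+1.
\end{equation}
The same inequalities relate $e(f)$ to $w(f)$, and $e(n,m)$ to $w(n,m)$.
\end{theorem}

The admissible map provides a manifold $N'$ that lies in the right place but has the wrong topology.
We join it to the input space by a cobordism, and modify the cobordism so that a copy of the input space fits near a core of about half the dimension.
In the extra dimension, that core can be embedded by general position.

\begin{proof}
Let $\Phi$ be the given map.
After reflecting the last coordinate of its target if necessary, $\Phi$ has degree $1$.
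Put $q=\lfloor n/2\rfloor$.

Choose a smooth $n$-sphere $N\subset\R^{n+1}\subset\R^l$ containing a closed ball $\mathbb B\subset\R^n$ with $K\subset\mathbb B$.
Trivialize its normal bundle in $\R^l$, and extend $f$ continuously to $N$.
By compactness, there are $\epsilon'<\epsilon$ and a compact neighborhood $K'$ of $K$ in $N$ such that
\begin{equation}\label{eq:slack}
|\pr(z)-f(\Phi(z))|<\epsilon'\quad\text{whenever }\Phi(z)\in K'.
\end{equation}
This condition is open, so we may take $\Phi$ smooth and transverse to $N$.
Put $N'=\Phi^{-1}(N)\times\{1\}$.

\medskip\noindent\textit{Step 1: a framed cobordism.}
By Hopf's theorem there is a homotopy $H:S^l\times[0,1]\to S^l$ from $\id$ to $\Phi$ that fixes $\infty$.
Take it smooth, transverse to $N$, and stationary near both ends.
Then $W=H^{-1}(N)\subset\R^l\times[0,1]$ is a compact $(n+1)$-manifold with $\partial_0W=N\times\{0\}$ and $\partial_1W=N'$.
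Let $\phi=H|_W:W\to N$.

The normal framing of $N$ induces normal framings of $W$ and of $N\times[0,2]$ in $\R^{l+1}$.
These give trivializations
\begin{equation}
\tau:TW\oplus\R^c\to\R^{l+1},\qquad \tau_0:T(N\times[0,2])\oplus\R^c\to\R^{l+1},
\end{equation}
which agree near $N\times\{0\}$.

From now on $W$ and $\phi$ are fixed.
For maps into $N$, the symbol $\approx$ means that their uniform distance is as small as we wish, once the handles and perturbations below are small enough.

\medskip\noindent\textit{Step 2: embedding the lower half of $W$ in a cylinder.}
Apply Lemma \ref{lem:handles} to $W$ and $q$.
Let $A$ and $A^*$ be the lower and upper cores, and put
\begin{equation}
W^-=\{h\le0\},\qquad W^+=\{h\ge0\},\qquad L=\{h=0\}.
\end{equation}
Let $j_0=(\phi,t):W\to N\times[0,2]$, where $t$ is the last coordinate.
It is the identity near $N\times\{0\}$, and $\tau_0^{-1}\tau$ is an isomorphism of the stabilized tangent bundles covering $j_0$.

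Up to homotopy, $W^-$ arises from $N\times\{0\}$ by attaching cells of dimension at most $q$.
The pair $(O(l+1),O(n+1))$ is $n$-connected.
So, over a neighborhood of $W^-$ and relative to a collar of $N\times\{0\}$, the isomorphism $\tau_0^{-1}\tau$ is homotopic to one of the form $\beta\oplus\id_{\R^c}$.

Apply Lemma \ref{lem:hirsch} to the descending discs in order of increasing index.
This gives an immersion of a neighborhood of $A$ into $N\times[0,2)$ that is close to $j_0$, equals $j_0$ near $N\times\{0\}$, and has differential homotopic to $\beta$.
Since $2q<n+1$, a small perturbation makes it injective on $A$, hence an embedding near $A$.
Precomposing with the downward flow, we obtain an embedding $j$ of a neighborhood of $W^-$ into $N\times[0,2)$ such that
\begin{equation}\label{eq:j}
j|_{N\times\{0\}}=\id,\qquad \pr_N\circ j\approx\phi,\qquad \tau_0\circ(dj\oplus\id)\simeq\tau.
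\end{equation}
Here $\pr_N$ is the projection of the cylinder onto $N$.

\medskip\noindent\textit{Step 3: exchanging the lower half for its complement.}
Let $V$ be the closure of $(N\times[0,2])\setminus j(W^-)$.
Glue $V$ to $W^+$ along $j|_L$, using collars.
The result is a compact manifold
\begin{equation}
M=V\cup_LW^+,\qquad \partial_0M=N\times\{2\},\qquad\partial_1M=N'.
\end{equation}
By \eqref{eq:j}, there is a continuous map $\phi_M:M\to N$ with $\phi_M=\phi$ on $W^+$ and $\phi_M\approx\pr_N$ on $V$.

We claim that $\tau|_{W^+}$ extends to a trivialization of $TM\oplus\R^c$.
Along $L$ write $TM=TL\oplus\R$.
The differential $dj$ takes a vector pointing into $W^+$ to a vector pointing into $V$, and these directions are opposite in $M$.
By \eqref{eq:j}, the trivializations $\tau|_{W^+}$ and $\tau_0|_V$ therefore differ along $L$, up to homotopy, by the reflection of the summand $\R$.
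Compose $\tau_0$ with the reflection of one coordinate of $\R^c$.
The difference becomes a rotation of a trivial plane bundle, which is homotopic to the identity.
This proves the claim.

\medskip\noindent\textit{Step 4: a copy of $N$ that avoids the lower core of $M$.}
Apply Lemma \ref{lem:handles} to $M$ with $q'=n-q-1$ in place of $q$.
Let $P$ and $P^*$ be the lower and upper cores.
Away from $\partial M$, their dimensions are at most $q'$ and $q+1$.
We construct an embedding
\begin{equation}\label{eq:s}
s:N\to M\setminus P\quad\text{with}\quad\phi_M\circ s\approx\id.
\end{equation}

The set $P$ is disjoint from $N'$, and $q'+(n-q)\le n$.
So a small ambient isotopy moves $P$ off $A^*$.
The downward flow of $W^+$, continued across $L$ into a thin collar in $V$, then moves $P$ into $V\setminus L$.
Finally, $q'+q<n$.
So after a further small isotopy, no point of the moved set lies vertically below a point of $j(A)$ in $N\times[0,2]$.
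Let $\Lambda:M\to M$ be the composite of these three moves, and put $P_1=\Lambda(P)$.
We have $\phi_M\circ\Lambda\approx\phi_M$.

On each vertical segment of the cylinder, the compact set $j(A)$ lies strictly below the compact set $P_1$.
A partition of unity gives a smooth function $u:N\to(0,2)$ whose graph $\Gamma(x)=(x,u(x))$ runs strictly between them.

Transport the downward flow of $W$ to the cylinder by $j$.
Cut it off in a thin collar outside $j(W^-)$ that misses $P_1$.
Its map $\Theta$ at a large time fixes $P_1$ and carries $j(W^-)$ strictly below the graph.
Since the trajectories are short, \eqref{eq:j} gives $\pr_N\circ\Theta\approx\pr_N$.
Thus $\Theta^{-1}\circ\Gamma$ embeds $N$ in $V\setminus P_1\subset M$, and $s=\Lambda^{-1}\circ\Theta^{-1}\circ\Gamma$ satisfies \eqref{eq:s}.

\medskip\noindent\textit{Step 5: embedding the upper core of $M$.}
Near $N'$, the manifold $M$ coincides with $W\subset\R^{l+1}$.
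Define $g_0:M\to\R^l\times(-\infty,1]$ to be this inclusion near $N'$ and $(f\circ\phi_M,0,\dots,0)$ outside a thin collar of $N'$, with linear interpolation in between.
Its last coordinate equals $1$ only on $N'$.
By \eqref{eq:slack},
\begin{equation}\label{eq:g}
|\pr\circ g_0-f\circ\phi_M|<\epsilon'\quad\text{on }\phi_M^{-1}(K').
\end{equation}

By Step 3, the differential of $g_0$ near $N'$ extends to a monomorphism $TM\to T\R^{l+1}$.
Lemma \ref{lem:hirsch} gives an immersion $g$ that agrees with $g_0$ near $N'$, satisfies \eqref{eq:g}, and has last coordinate less than $1$ off $N'$.
In particular, $g(P^*\setminus N')$ misses $g(N')$.
Moreover,
\begin{equation}
2(q+1)\le n+2<l+1.
\end{equation}
So a small perturbation makes $g$ injective on $P^*$, hence an embedding on a neighborhood $U$ of $P^*$.

By \eqref{eq:s}, the upward flow of $M$ deforms $s$ to an embedding $s':N\to U$ with $\phi_M\circ s'\approx\id$.
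Then $g\circ s'$ embeds $N$ in $\R^{l+1}$.
Make all the errors so small that $\phi_M(s'(x))\in K'$ and $|f(\phi_M(s'(x)))-f(x)|<\epsilon-\epsilon'$ for every $x\in K$.
By \eqref{eq:g}, we get $|\pr\circ g\circ s'-f|<\epsilon$ on $K$.

The embedding $g\circ s'|_{\mathbb B}$ extends to a diffeomorphism of $\R^{l+1}$ \citep{palais}.
Lemma \ref{lem:hwang} now gives $w(f,\epsilon)\le l+1$.
Together with \eqref{eq:easy} and suspension, this proves \eqref{eq:main}.
\end{proof}

The conclusion cannot be improved to width $l$.
\begin{proposition}\label{prop:sharp}
There is a target $f$ with $n=4$ and $m=7$ such that $e(f)=7$ and $w(f)=8$.
\end{proposition}
The proof is in \ref{app:sharp}.
The same invariant also controls other activation functions, including non-monotone ones.

\begin{corollary}\label{cor:activation}
For every activation $\sigma$ as in Section \ref{sec:notation},
\begin{equation}
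e(f,\epsilon)-1\le w_\sigma(f,\epsilon)\le\max\big(e(f,\epsilon),n+2\big)+1+\alpha(\sigma).
\end{equation}
If $\sigma$ is nondecreasing, the lower bound improves to $e(f,\epsilon)$.
\end{corollary}
\begin{proof}
Only the lower bound for general $\sigma$ does not follow at once from Theorem \ref{thm:main} and Lemma \ref{lem:hwang}.
Given a network of width $l$, perturb it so that $\sigma$ is smooth and the padded weight matrices are invertible.
Add a coordinate $t$, initially $0$.
Replace each application of $\sigma$ to a coordinate $y$ by the diffeomorphism $(y,t)\mapsto(\sigma(y)+t,\eta y)$.
As $\eta\to0$, the output converges to that of the original network.
Hence $w(f,\epsilon)\le w_\sigma(f,\epsilon)+1$, and \eqref{eq:easy} applies.
\end{proof}

\begin{remark}
An equilibrium model \citep{bai} obtains its state by solving a fixed-point equation.
Consider the equation $z=\Psi(z)+x$, where $\Psi:\R^l\to\R^l$ is any bounded continuous map, for instance a network of unlimited width.
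If every solution satisfies $|\pr(z)-f(x)|<\epsilon$ for $x\in K$, then $\id-\Psi$ is $\epsilon$-admissible of degree one.
So, for $l\ge n+2$, an ordinary MLP of width $l+1$ reaches the same accuracy, even if no solution depends continuously on $x$.
\end{remark}

\subsection{A Finite Model for Admissible Maps}\label{sub:model}
In this subsection we assume $c\ge2$ and $k\ge1$.
Let $B\subset\R^m$ be a cube containing $f(K)$ in its interior, and let $T$ be a triangulation of $B$.
For a simplex $\kappa\in T$ with open star $\st\kappa$, put
\begin{equation}
A_\kappa=K\setminus f^{-1}(\st\kappa),\qquad Y_\kappa=S^l\setminus A_\kappa.
\end{equation}
Since $S^l$ is the join of $S^{c-1}$ and $S^n$, we have
\begin{equation}\label{eq:join}
Y_\kappa\simeq S^{c-1}*(S^n\setminus A_\kappa)\simeq\Sigma^c(S^n\setminus A_\kappa).
\end{equation}
In particular, $Y_\kappa$ is $(c-1)$-connected.

A simplex $\rho$ of the barycentric subdivision of $T$ is a chain $\kappa_0\subset\dots\subset\kappa_i$.
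Put $Y_\rho=Y_{\kappa_0}$.
Then $\rho\subset\st\kappa_0$, and $Y_{\rho'}\subset Y_\rho$ for every face $\rho'$ of $\rho$.
Define the mapping space
\begin{equation}
\cM_T=\{\varphi:B\to S^l\mid \varphi(\partial B)=\infty,\ \varphi(\rho)\subset Y_\rho\text{ for all }\rho\},
\end{equation}
based at the constant map.
An element of $\pi_k(\cM_T)$ is represented by a map $B\times[0,1]^k\to S^l$ sending the boundary to $\infty$.
Extending it by $\infty$ gives a self-map of $S^l$, so we obtain a homomorphism $\deg:\pi_k(\cM_T)\to\Z$.

List the simplices $\rho\not\subset\partial B$ in order of increasing dimension.
Let $\cM_j$ be the analogous space of maps defined on $\partial B$ and the first $j$ simplices.
If the $j$-th simplex $\rho$ has dimension $i$, restriction gives a fibration sequence
\begin{equation}\label{eq:tower}
\Omega^iY_\rho\longrightarrow\cM_j\longrightarrow\cM_{j-1},
\end{equation}
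pulled back from $\operatorname{Map}(\rho,Y_\rho)\to\operatorname{Map}(\partial\rho,Y_\rho)$.

\begin{lemma}\label{lem:model}
\textup{(a)} If every simplex of $T$ has diameter less than $\epsilon/2$, then $\deg\pi_k(\cM_T)\subset\Deg_l(f,\epsilon)$.

\textup{(b)} For each $T$ and all sufficiently small $\epsilon$, we have $\Deg_l(f,\epsilon)\subset\deg\pi_k(\cM_T)$.

\textup{(c)} If $f$ is simplicial from a triangulation of $K$ to $T$, then the inclusion in \textup{(a)} holds for every $\epsilon>0$.
\end{lemma}
The proof is in \ref{app:model}.

\subsection{Computing the Minimum Width}\label{sub:algorithm}
We now take $K$ to be a rational polyhedron and $f$ a rational piecewise linear map.
For example, $f$ may be any ReLU network with rational weights on $[0,1]^n$.

\begin{theorem}\label{thm:algorithm}
There is an algorithm that, given $n$, $m$, $K$ and $f$, returns an integer $E$ such that
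\begin{equation}
E\le\max\big(w(f),\,n+2,\,m+1\big)\le E+1.
\end{equation}
Given also a rational $\epsilon>0$, it returns a Leaky-ReLU network of width $E+1$ whose error on $K$ is less than $\epsilon$.
\end{theorem}

We use the following known algorithms.
\begin{lemma}[\citealp{brown,ffwz,fv}]\label{lem:brown}
Given a finite simply connected simplicial complex $Y$ and $i\ge1$, one can compute a finite presentation of $\pi_i(Y)$ whose generators are simplicial maps from triangulated spheres.
One can also express the class of any such map in these generators.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
Compute a triangulation of $K$ and a triangulation $T$ of $B$ for which $f$ is simplicial.
Fix $l\ge\max(n+2,m+1)$.
By Lemma \ref{lem:model}, $e(f)\le l$ holds if and only if $\deg:\pi_k(\cM_T)\to\Z$ is onto.
Degrees of simplicial maps are computable, so it suffices to compute generators of $\pi_k(\cM_T)$.

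Triangulate $S^l$ so that all the $A_\kappa$ are subcomplexes and $\infty$ is a vertex.
Replace each $Y_\kappa$ by the largest subcomplex of the barycentric subdivision that it contains.
These subcomplexes are deformation retracts and satisfy the same inclusions.
By \eqref{eq:tower}, the homotopy groups of the $\cM_j$ do not change.

We compute generators of $\pi_k(\cM_j)$, as simplicial maps, by induction on $j$.
The space $\cM_0$ is a point.
The fibration \eqref{eq:tower} gives an exact sequence
\begin{equation}\label{eq:exact}
\pi_{k+i}(Y_\rho)\longrightarrow\pi_k(\cM_j)\longrightarrow\pi_k(\cM_{j-1})\xrightarrow{\ o\ }\pi_{k+i-1}(Y_\rho).
\end{equation}
Here $o$ restricts a map to $\partial(\rho\times[0,1]^k)$.
As $Y_\rho$ is simply connected, $o$ is a homomorphism, also when $k=1$.
Let $\gamma_1,\dots,\gamma_s$ generate $\pi_k(\cM_{j-1})$.
Using Lemma \ref{lem:brown}, compute a basis of the lattice of all $a\in\Z^s$ with $\sum_r a_r\,o(\gamma_r)=0$.

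If $k\ge2$, the products $\gamma_1^{a_1}\cdots\gamma_s^{a_s}$, for $a$ in this basis, generate $\ker o$.

If $k=1$, we must also generate the commutator subgroup.
The image of the first map in \eqref{eq:exact} is central, because $\pi_1(\cM_j)$ acts on the fundamental group of the fiber through $\pi_1(\operatorname{Map}(\rho,Y_\rho))=0$.
By induction, $\pi_1(\cM_{j-1})$ is nilpotent of class less than $j$.
Its commutator subgroup is therefore generated by the finitely many iterated commutators of the $\gamma_r$ of lengths $2,\dots,j$.

Each generator of $\ker o$ extends over $\rho\times[0,1]^k$.
By relative simplicial approximation, an exhaustive search finds an extension.
These extensions and the generators of $\pi_{k+i}(Y_\rho)$ generate $\pi_k(\cM_j)$.
This completes the induction.

Run the test for increasing $l$, and let $E$ be the first value that passes.
Then $E=\max(e(f),n+2,m+1)$, which is finite because $e(f)\le w(f)\le n+m$.
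Theorem \ref{thm:main} gives the stated inequalities.
To find the network, enumerate the rational networks of width $E+1$ and compare each with $f$ at the vertices of their common linear pieces.
The search stops because $w(f)\le E+1$.
\end{proof}

\subsection{Upper Bound: Only Small Primes Obstruct}\label{sub:upper}
The criterion $D_l(f,\epsilon)=1$ can be checked one prime at a time.
For each prime $p$, it suffices to find an admissible map whose degree is not divisible by $p$.
For large primes this is always possible.

\begin{theorem}\label{thm:primes}
Let $l\ge\max(n,m)+2$.
If a prime $p$ satisfies
\begin{equation}\label{eq:prime}
(p-1)(l-n-1)\ge n,
\end{equation}
then $p$ does not divide $D_l(f,\epsilon)$.
In particular, $D_l(f,\epsilon)\ne0$.
\end{theorem}

For $p=2$, condition \eqref{eq:prime} reads $l\ge2n+1$, which is the Whitney bound.
For $2l\ge3n+2$, a single admissible map of odd degree gives a network of width $l+1$.
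For $4l\ge5n+4$, a degree prime to $6$ suffices.
The proof uses the Goodwillie tower of the identity.

\begin{lemma}[\citealp{goodwillie,bjohnson}]\label{lem:goodwillie}
There is a natural tower of maps $Y\to P_rY$ for based spaces $Y$, with $P_1Y=\Omega^\infty\Sigma^\infty Y$.
The fiber of $P_rY\to P_{r-1}Y$ is $\Omega^\infty\big((\partial_r\wedge Y^{\wedge r})_{h\mathfrak S_r}\big)$, where the spectrum $\partial_r$ has an action of the symmetric group $\mathfrak S_r$ and is nonequivariantly a finite wedge of spheres.
If $Y$ is $(c-1)$-connected and $c\ge2$, then $Y\to P_rY$ is $((r+1)(c-1)+1)$-connected.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:primes}]
Choose $T$ as in Lemma \ref{lem:model}(a), and let $u\ge1$ be a primitive root modulo $p$.
Write $\R^l=\R^{l-2}\times\mathbb C$ and put $\psi(v,\zeta)=(v,\zeta^u)$.
The map $\psi$ has degree $u$ and sends each $Y_\rho$ into itself.
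By \eqref{eq:join}, it acts on the reduced homology of $Y_\rho$ as multiplication by $u$.
Put
\begin{equation}
Q(t)=\prod_{r=2}^{p-1}(t-u^r),\qquad\text{so that }p\nmid Q(u).
\end{equation}

Take $b$ large, and let $F_\rho$ be the homotopy fiber of $Y_\rho\to\Omega^b\Sigma^bY_\rho$.
We claim that $Q(\psi)$ acts nilpotently on the localization $\pi_i(F_\rho)_{(p)}$ for $i\le l-1$.

Condition \eqref{eq:prime} is equivalent to $p(c-1)+1\ge l$.
By Lemma \ref{lem:goodwillie}, these groups therefore have finite filtrations by subquotients of the homotopy groups of the layers $r=2,\dots,p-1$.
Since $p\nmid r!$, the $p$-local homotopy of the $r$-th layer is a natural quotient of that of $\partial_r\wedge Y_\rho^{\wedge r}$.
On the homology of this spectrum, $\psi$ acts as $u^r$.
By the Atiyah--Hirzebruch spectral sequence, $\psi-u^r$ is nilpotent on each of its homotopy groups.
The claim follows.

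Let $\cM'$ be the space $\cM_T$ formed in dimension $l+b$, where $Y_\rho$ is replaced by a space equivalent to $\Sigma^bY_\rho$.
Suspension gives a map $\cM_T\to\Omega^b\cM'$ that commutes with $\psi$ and preserves degrees.
Its homotopy fiber $\mathcal F$ is built as in \eqref{eq:tower} from the spaces $\Omega^iF_\rho$ with $i\le m$.
The cokernel
\begin{equation}
C=\operatorname{coker}\big(\pi_k(\cM_T)\to\pi_{k+b}(\cM')\big)
\end{equation}
embeds in the group $\pi_{k-1}(\mathcal F)$, as $k\ge2$.
So $C$ has a finite $\psi$-invariant filtration by subquotients of the groups $\pi_i(F_\rho)$ with $i\le l-1$.
Hence some power $Q(\psi)^a$ annihilates $C_{(p)}$.

Since $l+b\ge n+m\ge e(f)$, Lemma \ref{lem:model}(b) gives $\xi\in\pi_{k+b}(\cM')$ of degree $1$.
For some integer $d$ prime to $p$, the element $d\,Q(\psi)^a\xi$ comes from $\pi_k(\cM_T)$.
Its degree $d\,Q(u)^a$ is prime to $p$, and it lies in $\Deg_l(f,\epsilon)$ by Lemma \ref{lem:model}(a).
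\end{proof}

\subsection{Lower Bound: Homotopy Groups of Spheres}\label{sub:lower}
An admissible map forces homotopy classes to desuspend.

\begin{theorem}\label{thm:spheres}
For every $\theta\in\pi_n(S^m)$ there is a continuous map $f$ from an $n$-cube to $\R^m$ such that, for all $l>\max(n,m)$,
\begin{equation}
D_l(f,1)\cdot\Sigma^{c}\theta\in\Sigma^m\pi_{k}(S^{c}).
\end{equation}
\end{theorem}
\begin{proof}
Regard $\theta$ as a based map $\R^n\cup\{\infty\}\to\R^m\cup\{\infty\}$.
Let $K$ be a cube containing the compact set $\{|\theta|\le2\}$, and let $f$ agree with $\theta$ on that set.
Let $\Phi$ be $1$-admissible of degree $D$, so that $\Sigma^c\theta\circ\Phi$ represents $D\,\Sigma^c\theta$.

A map from an open subset of $\R^l$ to $\R^{m+c}$ with compact zero set determines an element of $\pi_l(S^{m+c})$.
This element is unchanged by restriction to a neighborhood of the zero set, and by homotopies with compact zero set.
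Write $\Phi=(\Phi_1,\Phi_2)\in\R^n\times\R^c$ on the open set $U=\Phi^{-1}(\{|\theta|<2\}\times\R^c)$.
Then $D\,\Sigma^c\theta$ is determined by $(f\circ\Phi_1,\Phi_2)$.
Consider the homotopy
\begin{equation}
\big((1-s)\,f\circ\Phi_1+s\pr,\ \Phi_2\big),\qquad 0\le s\le1.
\end{equation}
At a zero we have $\Phi_2=0$, so admissibility gives $|f\circ\Phi_1|<1$.
The zeros therefore stay in a compact subset of $U$.

At $s=1$ the map is $(y,v)\mapsto(y,\Phi_2(y,v))$, where $(y,v)\in\R^m\times\R^k$.
Near its zero set, deform it to $(y,\Phi_2(0,v))$ by scaling $y$ in the second entry.
The result is an $m$-fold suspension.
\end{proof}

\begin{remark}
Every odd prime $p$ occurs as an obstruction.
Let $\theta\in\pi_{2p}(S^3)$ have order $p$.
It is stably nonzero, whereas $\pi_{2p-1}(S^2)$ is finite of order prime to $p$ \citep[Chapter 1]{ravenel}.
Hence $p$ divides $D_{2p+2}(f,1)$.
\end{remark}

\begin{corollary}
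Let $n=2^{j+1}-2$ with $j\ge3$, and let $m<n/2$.
Then the minimum width for the UAP is $n+m$, for both Leaky-ReLU and ReLU.
\end{corollary}
\begin{proof}
First let $m=2^j-2$.
The stable class $\eta_j$ of \citet{mahowald} can be chosen to originate on $S^m$ \citep[Section 1.5]{ravenel}.
That is, it is the stabilization of some $\theta\in\pi_n(S^m)$, but of no element of $\pi_{n-1}(S^{m-1})$.
Theorem \ref{thm:spheres} gives $D_{n+m-1}(f,1)\ne1$, so $w(n,m)\ge n+m$.

An additional output can be computed first and stored in one additional coordinate.
Thus $w(n,m+1)\le w(n,m)+1$, and the lower bound passes to smaller $m$.
It passes to ReLU by Lemma \ref{lem:hwang}.
The upper bounds are those of \citet{hwang} and \citet{hanin}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For widths of at least $\max(n+2,m)$, and up to one neuron, the only obstruction to uniform approximation by deep, narrow MLPs is the absence of an admissible map of degree one.
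Once the width also exceeds $m$, this obstruction is a single integer, which is computable for piecewise linear targets.
To find $w(n,m)$ up to one neuron, it remains to find its worst case at finitely many primes.
Other open questions are whether $w(n,m)=e(n,m)$ always holds, and whether the running time of the algorithm and the depth of the resulting network can be made polynomial in fixed dimensions.

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Let $\omega:S^3\to S^2$ be the Whitehead square of the identity, which has Hopf invariant $\pm2$.
Extend it to $\R^4$ by $\omega(x)=|x|\,\omega(x/|x|)$.
Let $K=K_1\sqcup K_2\subset\R^4$ consist of closed balls of radii $2$ and $1$, each with a coordinate $x$ measured from its center.
Define $f:K\to\R^4\times\R^3$ by
\begin{equation}
f(x)=(x,0)\text{ on }K_1,\qquad f(x)=(x,\omega(x))\text{ on }K_2.
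\end{equation}
By Theorem \ref{thm:main}, it suffices to show that $w(f)>7$ and $e(f)=7$.

\medskip\noindent\textit{Width $7$ fails.}
Suppose that an embedding $g:K\to\R^7$ satisfies $|g-f|<0.1$.
Put
\begin{equation}
Z_r=g(K_1)\cup\{(x,y):|x|\ge r\}\cup\{\infty\}.
\end{equation}
Use $g|_{K_2}$, together with the straight homotopy from $g|_{\partial K_2}$ to $(0,\omega)$.
This defines a map from $C=S^2\cup_\omega e^4$ to $S^7\setminus Z_{1.2}$ that sends $S^2$ to $\{0\}\times S^2$.

Alexander duality and excision identify $H_4(S^7\setminus Z_r)$ with the \v{C}ech group $\check H^2(K_1,J_r)$, where $J_r=K_1\cap g^{-1}\{|x|\ge r\}$.
The shell $J=\{x\in K_1:|x|\ge1.5\}$ satisfies $J_{1.8}\subset J\subset J_{1.2}$ and $H^2(K_1,J)=0$.
Hence $H_4(C)$ maps to zero in $H_4(S^7\setminus Z_{1.8})$.

On the other hand, linking with $g(K_1)$ defines a class $a\in H^2(S^7\setminus Z_{1.8})$ with value $\pm1$ on $\{0\}\times S^2$.
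By the Hopf invariant, $a^2$ has value $\pm2$ on the generator of $H_4(C)$.
This is a contradiction.

\medskip\noindent\textit{Degree-one maps exist in dimension $7$.}
Fix $\delta>0$.
For $|x|\ge\delta$, let $\Psi_x:S^3\to S^3\vee S^3$ collapse the complement of the two open balls of radius $\delta/2$ centered at $0$ and $\omega(x)$, sending their centers to the two origins.
On the sphere $|x|=\delta$, these maps are supported in the ball of radius $2\delta$.
There they form a family $S^3\to\Omega^3(S^3\vee S^3)$ that factors through $\omega$.
Whitehead products vanish in a loop space, so the family extends over $|x|\le\delta$ with the same support.

Put $\Psi(x,y)=x\wedge\Psi_x(y)$.
This is a map $S^7\to S^7\vee S^7$ of degree one onto each summand.
Regard $K_i$ as a subset of the $i$-th summand.
Every preimage of $x\in K_i$ lies within $3\delta$ of $f(x)$.

Let $K_i'$ be a slightly larger $4$-ball.
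Perturb $\Psi$ to be transverse to $K_i'$ and to its boundary, keeping the error below $4\delta$.
Let $Q_i=K_i'\times D^3$ be a thin $7$-ball around $K_i'$.
The sets $\Psi^{-1}(Q_i)$ are thin neighborhoods of submanifolds of codimension $3$.
So the closure $O$ of their complement is connected.

Translate the $Q_i$ to disjoint balls around the actual sets $K_i\subset\R^7$.
The closure of their complement in $S^7$ is $S^6\times[0,1]$.
Since both summands have degree one, $\Psi$ maps $\partial O$ to this space with total degree $1-1=0$.
By the Hopf extension theorem, this map extends over $O$, and we may require it to fix $\infty$.
The resulting self-map of $S^7$ has degree one and is $4\delta$-admissible.
\end{proof}

\subsection{Proof of Lemma \ref{lem:model}}\label{app:model}
\begin{proof}
(a) Let $\Phi$ represent an element of $\pi_k(\cM_T)$, and suppose that $\Phi(z)=x\in K$.
The point $\pr(z)$ lies in some $\rho=(\kappa_0\subset\dots\subset\kappa_i)$, and $x\in Y_{\kappa_0}$.
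So both $\pr(z)$ and $f(x)$ lie in $\st\kappa_0$, whose diameter is less than $\epsilon$.

(b) Take $\epsilon$ smaller than the distance from $f(K)$ to $\partial B$, and smaller than the distance from each $\rho$ to $B\setminus\st\kappa_0$.
Normalize an $\epsilon$-admissible map in a box $B\times[-r,r]^k$.
It then sends $\rho\times[-r,r]^k$ into $Y_\rho$, so it represents an element of $\pi_k(\cM_T)$.

(c) By (a), it suffices to prove that $\deg\pi_k(\cM_T)\subset\deg\pi_k(\cM_{T'})$ for every subdivision $T'$ of $T$.
For $\lambda\in T'$, let $\gamma(\lambda)$ be the smallest simplex of $T$ containing $\lambda$.
We mark objects formed in $T'$ with a prime.
Then $\st'\lambda\subset\st\gamma(\lambda)$, and so $Y'_\lambda\subset Y_{\gamma(\lambda)}$.

We first show that this inclusion is a homotopy equivalence.
Let $\mu$ be an open simplex of $K$ that meets $f^{-1}(\st\gamma(\lambda))$.
Since $f$ is simplicial, $\mu$ lies in this set, and $f(\overline\mu)\supset\gamma(\lambda)$.
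Choose $x_0\in\overline\mu$ such that $f(x_0)$ is in the relative interior of $\lambda$.
The contracting homotheties centered at $x_0$ preserve both $\mu$ and its open subset $\mu\cap f^{-1}(\st'\lambda)$, and a strong enough one maps the first set into the second.
The inclusion between these two manifolds is therefore a homotopy equivalence.
By Poincar\'e duality, it induces an isomorphism on compactly supported cohomology.

By induction over the simplices and the five lemma, the same holds for the inclusion $f^{-1}(\st'\lambda)\subset f^{-1}(\st\gamma(\lambda))$.
Hence $A_{\gamma(\lambda)}\subset A'_\lambda$ is an isomorphism on cohomology.
By Alexander duality, $Y'_\lambda\subset Y_{\gamma(\lambda)}$ is an isomorphism on homology.
Both spaces are simply connected, so it is a homotopy equivalence.

Let $\widetilde\cM$ be defined like $\cM_{T'}$, with $Y_{\gamma(\lambda)}$ in place of $Y'_\lambda$.
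By induction along \eqref{eq:tower}, the inclusion $\cM_{T'}\subset\widetilde\cM$ is a weak equivalence.

Finally, $\gamma$ preserves inclusions, so it induces a simplicial map $\widehat\gamma:B\to B$ between the barycentric subdivisions of $T'$ and $T$.
This map sends each simplex of $T$ into itself, so it has degree one on $(B,\partial B)$.
Precomposition with $\widehat\gamma$ is thus a degree-preserving map $\cM_T\to\widetilde\cM$.
This proves the required inclusion.
\end{proof}

\end{document}
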